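# A Short Proof of Local Strong Convexity for Non-overlapping Convolutional Networks with Multiple Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Song and Dhillon showed that, for a non-overlapping convolutional neural network (CNN) with several kernels and Gaussian inputs, the empirical Hessian of the squared loss is well conditioned at any fixed point near the ground truth. We give a short proof with the same eigenvalue bounds and fewer samples. The proof works directly at the given point and never compares Hessians at two points, so one argument covers smooth and piecewise linear activations. Its only non-elementary input is the matrix Chernoff inequality. Linear convergence of gradient descent follows in a few more lines.

## 1 Introduction

One way to understand the training of neural networks is to generate labels from a hidden network and ask whether gradient descent finds its weights. Zhong, Song and Dhillon [ZSD17] studied this question for one-hidden-layer CNNs with several kernels and disjoint patches. Their main theorem (Theorem 4.2 there, formally Theorem D.22) bounds the spectrum of the empirical Hessian at a point $W$ near the ground truth $W^*$.

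Their proof uses about twenty auxiliary statements. It bounds the population Hessian at $W^*$, transports the bound to $W$, and then shows that every block of the empirical Hessian is close to its mean. Most of the length comes from the last two steps, which distinguish smooth from non-smooth activations, diagonal from off-diagonal blocks, and equal from distinct patches.

We observe that the transport is unnecessary. The Hessian at $W$ is a Gauss–Newton matrix plus a term proportional to the residual. The Gauss–Newton matrix does not involve the labels, so the population bound applies to it at $W$ just as it does at $W^*$. Only the scalars in that bound need to be perturbed.

Our contributions are as follows.

1. We prove the main theorem of [ZSD17] with no perturbation of the Hessian and none of the case distinctions above. The sample size is nearly linear in the number of kernels.
2. We replace the moment computation behind the population bound by an orthogonality argument.
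3. We derive linear convergence of gradient descent from the same estimate, without the anchor points used in [ZSD17].

## 2 Related Work

The closest works are [ZSD17] and its fully connected predecessor [ZSJ+17]. We keep three of their ideas and prove what we need of each. The comparison of Gaussian densities and the use of truncation before matrix concentration come from [ZSJ+17]. Passing to the variance in order to separate the patches comes from [ZSD17].

Later papers extend the theory in other directions. Fu, Chi and Liang [FCL20] treat the cross-entropy loss with sigmoid units, and add a covering argument to obtain uniform bounds. Zhang, Yu, Wang and Gu [ZYWG19] prove convergence for fully connected ReLU networks. Both papers transport the population Hessian from $W^*$ to $W$. Oymak [Oym18] uses the small-ball method and chaining to reach a sample size proportional to the number of parameters, even for overlapping patches. His theorems require smooth activations, and his eigenvalue bound loses further powers of the conditioning. We know of no earlier short proof of the theorem of [ZSD17].

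Our other tools are standard. The Gauss–Newton splitting is classical. The orthogonality argument is a variant of Hoeffding's decomposition [Hoe48], and Hermite expansions play a similar role for over-parameterized networks [OS20]. We take the matrix Chernoff inequality from [Tro12].

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random scalar, vector or matrix, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. We identify $\mathbb R^{k\times t}$ with $\mathbb R^{kt}$ by stacking columns. The constants $c,C,C_0,C_1$, and those hidden in $\lesssim$, depend only on $L_1$ and $p$ from Property 3.1.

## 3 Problem Formulation

An input $x\sim\mathcal N(0,I_d)$ consists of $r$ disjoint patches $x_1,\dots,x_r\in\mathbb R^k$, so $d=rk$. For kernels $W=[w_1\cdots w_t]\in\mathbb R^{k\times t}$ with $t\le k$, the network computes
$$F_W(x)=\sum_{j=1}^t\sum_{i=1}^r\phi(w_j^\top x_i).$$
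Labels are produced by a matrix $W^*$ of rank $t$, and the residual is $R_W=F_W-F_{W^*}$. For a set $S$ of $n$ independent inputs, the empirical risk is
$$\widehat f_S(W)=\frac1{2n}\sum_{x\in S}R_W(x)^2 .$$
The activation $\phi$ is continuous and has the three properties assumed in [ZSD17].

**Property 3.1.** There are $L_1>0$ and $p\ge0$ with $0\le\phi'(z)\le L_1|z|^p$.

**Property 3.2.** For $z\sim\mathcal N(0,1)$, put $\alpha_\ell=\mathbb E[\phi'(\sigma z)z^\ell]$ and $\beta_\ell=\mathbb E[\phi'(\sigma z)^2z^\ell]$. For every $\sigma>0$,
$$\rho(\sigma):=\min\{\beta_0-\alpha_0^2-\alpha_1^2,\ \ \beta_2-\alpha_1^2-\alpha_2^2,\ \ \alpha_0\alpha_2-\alpha_1^2,\ \ \alpha_0^2\}>0 .$$

**Property 3.3.** Either (a) $\phi'$ is $L_2$-Lipschitz, or (b) $\phi$ is piecewise linear with finitely many pieces.

In case (b) we set $L_2=0$, so that $|\phi''|\le L_2$ almost everywhere in both cases.

Let $g_W=\nabla_WF_W\in\mathbb R^{kt}$. For $A=[a_1\cdots a_t]$,
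$$\langle A,g_W(x)\rangle=\sum_{i=1}^r\sum_{j=1}^t(a_j^\top x_i)\,\phi'(w_j^\top x_i).\tag{1}$$
If $W$ is fixed and has nonzero columns, the Hessian of $\frac12R_W(x)^2$ exists almost surely. It equals $g_Wg_W^\top$ plus the block diagonal matrix whose $j$-th block is $R_W\sum_i\phi''(w_j^\top x_i)x_ix_i^\top$. Hence
$$Y_W-Z_W\preceq\nabla^2\big(\tfrac12R_W^2\big)\preceq Y_W+Z_W,\tag{2}$$
where
$$Y_W=g_Wg_W^\top\qquad\text{and}\qquad Z_W=L_2|R_W|\cdot I_t\otimes\sum_{i=1}^rx_ix_i^\top$$
are positive semidefinite (PSD).

## 4 Positive Definiteness of the Hessian Near the Ground Truth

**Definition 4.1.** For $W$ with singular values $\sigma_1(W)\ge\dots\ge\sigma_t(W)>0$, let
$$\kappa(W)=\frac{\sigma_1(W)}{\sigma_t(W)},\qquad\lambda(W)=\prod_{i=1}^t\frac{\sigma_i(W)}{\sigma_t(W)} .$$
Without an argument, $\sigma_i,\kappa,\lambda$ refer to $W^*$. Put
$$m=\frac{r\rho(\sigma_t)}{\kappa^2\lambda},\qquad M=tr^2\sigma_1^{2p},\qquad K=\frac{\kappa^2\lambda\sigma_1^{2p}}{\rho(\sigma_t)} .$$
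For a small constant $c\le1/10$, let $\mathcal B=\{W:\|W-W^*\|\le\delta\}$, where
$$\delta=c\cdot\min\left\{\frac{\sigma_t}{t},\ \ \frac{\sigma_t\,\rho(\sigma_t)}{\sigma_t^{2p}},\ \ \frac{\rho(\sigma_t)}{L_2\,rt\kappa^2\lambda\sigma_1^p}\right\}.\tag{3}$$
The third term is omitted when $L_2=0$.

Since $\rho(\sigma)\le\beta_0\lesssim\sigma^{2p}$, we have $K\gtrsim1$ and $M/m=rtK\gtrsim1$.

**Theorem 4.2 (Spectrum of the Hessian, special case of Theorem B.5).** *Assume Properties 3.1–3.3 and fix $W\in\mathcal B$. Let $s\ge1$ and $n\ge3$ satisfy*
$$n\ge C_0\,dtK\,(s\log n)^{p+3}.\tag{4}$$
*Then, with probability at least $1-n^{-s}\ge1-d^{-s}$,*
$$\frac{r\rho(\sigma_t)}{16\,\kappa^2\lambda}\,I\ \preceq\ \nabla^2\widehat f_S(W)\ \preceq\ C_1\,tr^2\sigma_1^{2p}\,I .$$

These are the eigenvalue bounds of [ZSD17], under hypotheses weaker than those their proof uses. For ReLU, for example, the radius is of order $\sigma_t/t$, with no dependence on $r$ or $\lambda$.

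The printed Theorem D.22 of [ZSD17] omits two requirements of its own proof. One is the dependence of the sample size on $t$, which their informal statement does include. The other is the third term of (3), which follows from the printed radius for every example activation they list. Appendix C gives the comparison and shows that the statement is false if either requirement is dropped.

## 5 Locally Linear Convergence of Gradient Descent

One gradient step depends only on the average of the Hessian over the segment from $W^*$ to $W$. Our proof bounds this average directly, which recovers Theorem 5.1 of [ZSD17].

**Theorem 5.1 (One step of gradient descent).** *Assume Properties 3.1, 3.2 and 3.3(a). Fix $W\in\mathcal B$, let $s,n$ be as in Theorem 4.2, and let $0<\eta\le1/(C_1M)$. With probability at least $1-n^{-s}$, the point $\widetilde W=W-\eta\nabla\widehat f_S(W)$ satisfies*
$$\|\widetilde W-W^*\|_F\le(1-\eta m/16)\,\|W-W^*\|_F .$$

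The proof is in Appendix B.3.

## 6 Initialization and Global Convergence

Suppose that $\|W^{(0)}-W^*\|_F\le\delta$. Run gradient descent with $\eta=1/(C_1M)$ and $n$ fresh samples per step. By Theorem 5.1 and induction, with probability at least $1-Tn^{-s}$ the first $T$ iterates stay in $\mathcal B$ and contract. For $T\ge16C_1rtK\log(1/\epsilon)$ this gives $\|W^{(T)}-W^*\|_F\le\epsilon\|W^*\|_F$.

The global guarantee in [ZSD17] combines this iteration with a tensor method for computing $W^{(0)}$, quoted from [ZSJ+17]. We do not reprove that initialization result, and none of our theorems uses it.

## 7 Conclusion

The Hessian bounds for non-overlapping CNNs follow from a variance inequality, a moment estimate and the matrix Chernoff inequality. As in [ZSD17], they hold at each fixed point rather than uniformly over the ball. Disjointness of the patches remains essential to our lower bound.

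## 8 Proof Sketch

By (2), it suffices to bound the sample mean of $Y_W$ from both sides and that of $Z_W$ from above.

For orthogonal kernels of equal length, we subtract the affine parts of $\phi'(\sigma z)$ and $z\phi'(\sigma z)$. The remaining terms in (1) are mutually orthogonal, and their squared norms are given by the first two entries of $\rho$. A density comparison extends the resulting lower bound to every $W$ of full rank (Appendix B.1).

All upper bounds come from applying Cauchy–Schwarz to (1), since the residual is itself an integral of (1) (Appendix B.2). Finally, $Y_W$ and $Z_W$ are PSD and we can afford to lose constant factors. So one concentration lemma applies to each matrix as a whole (Appendices A and B.3).

# Appendix

## A Preliminaries

**Fact A.1 (Matrix Chernoff, from Theorem 1.1 of [Tro12]).** *Let $Q$ be a sum of independent PSD $N\times N$ matrices, each of norm at most $b$. Let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $\mathbb EQ$. Then, for every $v\ge8\mu_{\max}$,*
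$$\Pr[\lambda_{\min}(Q)\le\mu_{\min}/2]\le Ne^{-\mu_{\min}/(8b)},\qquad\Pr[\lambda_{\max}(Q)\ge v]\le Ne^{-v/b}.$$

**Lemma A.2 (Unbounded summands).** *Let $\widehat X$ be the mean of $n$ independent copies of a PSD $N\times N$ matrix $X$. Suppose $\|X\|_q\le\Lambda$ for some $q\ge1+\log n$ and $\Lambda>0$. With probability at least $1-(n+2N)e^{-q}$,*
$$\lambda_{\min}(\widehat X)\ge\tfrac12\lambda_{\min}(\mathbb EX)-\frac{12q\Lambda}{n},\qquad\lambda_{\max}(\widehat X)\le8\lambda_{\max}(\mathbb EX)+\frac{3q\Lambda}{n}.$$

*Proof.* Let $b=e\Lambda$ and $X'=X\mathbf 1_{\|X\|\le b}$. By Markov's inequality, truncation changes none of the $n$ copies, except with probability $ne^{-q}$. Also $\mathbb EX'\preceq\mathbb EX$, and
$$\|\mathbb EX-\mathbb EX'\|\le\mathbb E\|X\|^q/b^{q-1}\le\Lambda e^{1-q}\le\Lambda/n .$$
Let $Q$ be the sum of the truncated copies. By Fact A.1, each of the bounds
$$\lambda_{\min}(Q)\ge\mu_{\min}/2-4qb,\qquad\lambda_{\max}(Q)\le8\mu_{\max}+qb$$
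fails with probability at most $Ne^{-q}$. (The first is trivial if $\mu_{\min}\le8qb$.) Divide by $n$. ∎

## B Positive Definiteness of the Hessian

### B.1 Lower bound in the population case

We first bound $\mathbb EY_W$ from below, beginning with independent coordinates.

**Lemma B.1 (Orthogonal case).** *Let $\sigma>0$, $B\in\mathbb R^{k\times t}$ and $H(z)=\sum_{j\le t}\sum_{l\le k}B_{lj}\,z_l\,\phi'(\sigma z_j)$. For $z\sim\mathcal N(0,I_k)$,*
$$\operatorname{Var}H(z)\ge\rho(\sigma)\|B\|_F^2 .$$

*Proof.* Define
$$u(y)=\phi'(\sigma y)-\alpha_0-\alpha_1y,\qquad v(y)=y\phi'(\sigma y)-\alpha_1-\alpha_2y .$$
Under $\mathcal N(0,1)$, both functions are orthogonal to $1$ and $y$. Their squared norms are $\beta_0-\alpha_0^2-\alpha_1^2$ and $\beta_2-\alpha_1^2-\alpha_2^2$, each at least $\rho(\sigma)$. Put $\chi_{jj}=v(z_j)$, and $\chi_{lj}=z_lu(z_j)$ for $l\ne j$. Then
$$H-\mathbb EH=P+\sum_{l,j}B_{lj}\chi_{lj},$$
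where the polynomial $P$ is affine in each coordinate separately.

Integrating over $z_j$ first shows that $\chi_{lj}$ is orthogonal to every square-integrable function that is affine in $z_j$. This includes $P$ and every $\chi_{l'j'}$ with $j'\ne j$. For $l\ne l'$, the product $\chi_{lj}\chi_{l'j}$ is odd in $z_l$ or in $z_{l'}$, so it too has mean zero. All the terms are therefore orthogonal, and
$$\operatorname{Var}H\ge\sum_{l,j}B_{lj}^2\,\mathbb E\chi_{lj}^2\ge\rho(\sigma)\|B\|_F^2 .\qquad∎$$

**Lemma B.2 (General case).** *Every $W\in\mathbb R^{k\times t}$ of rank $t$ satisfies*
$$\mathbb EY_W\succeq\frac{r\,\rho(\sigma_t(W))}{\kappa(W)^2\lambda(W)}\,I .$$

*Proof.* Let $\sigma=\sigma_t(W)$. Complete $W/\sigma$ to a square matrix $V=[\,W/\sigma\ \ U\,]$, where the columns of $U$ form an orthonormal basis of $\operatorname{range}(W)^\perp$. The singular values of $V$ lie in $[1,\kappa(W)]$, and $|\det V|=\lambda(W)$.

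Given $A\in\mathbb R^{k\times t}$, define $H$ as in Lemma B.1 with $B=V^{-1}A$. Then (1) reads $\langle A,g_W\rangle=\sum_iH(V^\top x_i)$. The patches are independent, so
$$\mathbb E\langle A,g_W\rangle^2\ge\operatorname{Var}\langle A,g_W\rangle=r\operatorname{Var}H(V^\top x_1).$$
The density of $V^\top x_1$ at $z$ is
$$\frac{e^{-\|V^{-\top}z\|^2/2}}{(2\pi)^{k/2}\,|\det V|}\ \ge\ \frac1{\lambda(W)}\cdot\frac{e^{-\|z\|^2/2}}{(2\pi)^{k/2}} .$$
With $h=\mathbb EH(V^\top x_1)$ and $z\sim\mathcal N(0,I_k)$, this and Lemma B.1 give
$$\operatorname{Var}H(V^\top x_1)\ge\frac{\mathbb E(H(z)-h)^2}{\lambda(W)}\ge\frac{\operatorname{Var}H(z)}{\lambda(W)}\ge\frac{\rho(\sigma)\|B\|_F^2}{\lambda(W)} .$$
Finally, $\|B\|_F\ge\|A\|_F/\kappa(W)$. ∎

**Corollary B.3.** *If $c$ is small enough, then $\mathbb EY_W\succeq\frac m4I$ for every $W\in\mathcal B$.*

*Proof.* By Weyl's inequality, $|\sigma_i(W)-\sigma_i|\le\delta\le c\sigma_i/t$. The quantity $\kappa(W)^2\lambda(W)$ is a product of $t+1$ ratios of singular values. It is therefore at most $\big(\frac{1+c/t}{1-c/t}\big)^{t+1}\kappa^2\lambda\le2\kappa^2\lambda$.

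For any $G$ of polynomial growth, substituting $y=\sigma z$ and differentiating under the integral gives
$$\sigma\frac{d}{d\sigma}\mathbb E[G(\sigma z)z^\ell]=\mathbb E\big[G(\sigma z)z^\ell(z^2-\ell-1)\big],\qquad z\sim\mathcal N(0,1).$$
This needs no smoothness of $G$. Taking $G=\phi'$ and $G=\phi'^2$, we get $|\alpha_\ell|+\sigma|\alpha_\ell'|\lesssim\sigma^p$ and $\sigma|\beta_\ell'|\lesssim\sigma^{2p}$ for $\ell\le2$. So $\rho$ is $C\sigma_t^{2p-1}$-Lipschitz on $[\sigma_t/2,2\sigma_t]$. The second term of (3) now gives $\rho(\sigma_t(W))\ge(1-Cc)\rho(\sigma_t)\ge\rho(\sigma_t)/2$. Apply Lemma B.2. ∎

### B.2 Upper bounds in the population case

One moment inequality supplies the remaining inputs to Lemma A.2.

**Lemma B.4.** *There is a constant $C$, independent of $c$, such that for all $W\in\mathcal B$ and $q\ge1$,*
$$\mathbb EY_W\preceq CM\,I,\qquad\mathbb EZ_W\preceq Cc\,m\,I,\qquad\|Y_W\|_q,\ \|Z_W\|_q\le CkMq^{p+2}.$$

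*Proof.* The columns of $W$ have norm at most $2\sigma_1$, and a standard normal variable has $L^q$ norm at most $\sqrt q$. Applying Cauchy–Schwarz and Property 3.1 to each term of (1) gives
$$\|\langle A,g_W\rangle\|_q\lesssim r\sigma_1^p\,q^{(p+1)/2}\sum_j\|a_j\| .\tag{5}$$
Taking $q=2$ and using $\sum_j\|a_j\|\le\sqrt t\,\|A\|_F$ proves the bound on $\mathbb EY_W$. Next, $\|Y_W\|$ is the sum of the squares of the $kt$ coordinates of $g_W$. Applying (5) to each coordinate gives $\|Y_W\|_q\lesssim kMq^{p+1}$.

Let $\Delta=W-W^*$, whose columns have norm at most $\delta$. We have $R_W=\int_0^1\langle\Delta,g_{W^*+\theta\Delta}\rangle\,d\theta$, and the segment lies in $\mathcal B$. By (5) and the third term of (3),
$$L_2\|R_W\|_q\lesssim L_2\,rt\sigma_1^p\,\delta\,q^{(p+1)/2}\le\frac{cm}{r}\,q^{(p+1)/2}.$$
For any unit vector $a\in\mathbb R^k$, Cauchy–Schwarz now gives $\mathbb E\big[L_2|R_W|\sum_i(a^\top x_i)^2\big]\lesssim cm$, which is the bound on $\mathbb EZ_W$. Likewise $\|Z_W\|\le L_2|R_W|\,\|x\|^2$, so
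$$\|Z_W\|_q\lesssim\frac{cm}{r}\,q^{(p+1)/2}\cdot dq\lesssim kMq^{p+2}.\qquad∎$$

### B.3 Main results

We prove the Hessian bound for an arbitrary fixed average over $\mathcal B$. Theorem 4.2 is the case of a point mass.

**Theorem B.5.** *Assume Properties 3.1–3.3, and let $s\ge1$ and $n\ge3$ satisfy (4). Fix a probability measure $\omega$ on $\mathcal B$. With probability at least $1-n^{-s}$,*
$$\frac m{16}\,I\preceq\int\nabla^2\widehat f_S(W)\,d\omega(W)\preceq C_1M\,I .$$

*Proof.* Let $Y=\int Y_W\,d\omega$ and $Z=\int Z_W\,d\omega$, with sample means $\widehat Y$ and $\widehat Z$. By (2) and Fubini's theorem, the averaged Hessian almost surely exists and lies between $\widehat Y-\widehat Z$ and $\widehat Y+\widehat Z$. The bounds of Corollary B.3 and Lemma B.4 pass to $Y$ and $Z$ by linearity and Minkowski's inequality.

Take $q=(s+3)\log n$ and $\Lambda=CkMq^{p+2}$. Since $kM=dtK\cdot m$, condition (4) gives
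$$\xi:=q\Lambda/n\lesssim m/C_0 .$$
For large $C_0$ it also gives $n\ge dt\ge kt$. Apply Lemma A.2 to $Y$ and to $Z$. Except with probability $2(n+2kt)e^{-q}\le6n^{-s-2}\le n^{-s}$,
$$\Big(\frac m8-12\xi\Big)I\preceq\widehat Y\preceq(8CM+3\xi)I,\qquad\widehat Z\preceq(8Ccm+3\xi)I .$$
Choose $c$ small and $C_0$ large, so that $8Ccm+15\xi\le m/16$. Then $\widehat Y-\widehat Z\succeq\frac m{16}I$ and $\widehat Y+\widehat Z\preceq(8CM+\frac m{16})I\preceq C_1MI$. ∎

*Proof of Theorem 5.1.* Let $\Delta=W-W^*$ and $\overline H=\int_0^1\nabla^2\widehat f_S(W^*+\theta\Delta)\,d\theta$. Under Property 3.3(a), the gradient $\nabla\widehat f_S$ is locally Lipschitz, and it vanishes at $W^*$. Hence $\nabla\widehat f_S(W)=\overline H\Delta$ and $\widetilde W-W^*=(I-\eta\overline H)\Delta$. Theorem B.5, with $\omega$ uniform on the segment, gives $0\preceq I-\eta\overline H\preceq(1-\eta m/16)I$. ∎

## C Comparison with the Original Statement

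This appendix is not used in the proofs. In our notation, Theorem D.22 of [ZSD17] is printed with the hypotheses
$$\|W-W^*\|\lesssim\frac{\sigma_t}{(rtK)^2},\qquad n\ge d\,r^3\tau\kappa^4K^2\operatorname{poly}(s,\log d),\tag{6}$$
where $\tau\ge\sigma_1^{4p}/\rho(\sigma_t)^2\gtrsim1$ and constants may depend on $\phi$. The accuracy chosen in its proof multiplies this sample size by $t^4$. For smooth $\phi$, that proof also imposes $\|W-W^*\|\lesssim\rho(\sigma_t)/(rt\kappa^2\lambda\sigma_1^p)$, which is the third term of (3).

**Sample size.** The inequality $n\ge D(\log n)^{p+3}$ holds once $n\ge CD\log^{p+3}(D+3)$. Since $t\le d$ and $K\gtrsim1$, condition (4) follows from $n\ge dtK^2\operatorname{poly}(s,\log d)$. Thus (6) suffices with one extra factor $t$ in place of $t^4$.

That factor is necessary. For ReLU with $r=1$, $t=k=d$ and $W=W^*=I$, the Hessian is a $d^2\times d^2$ matrix of rank at most $n$, while (6) allows $n=d\operatorname{poly}(s,\log d)$.

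**Radius.** Since $K\gtrsim1$ and $1/K\le\rho(\sigma_t)/\sigma_t^{2p}$, the radius in (6) is at most a constant times each of the first two terms of (3). Its ratio to the third term is at most $L_2\,\rho(\sigma_t)\sigma_t^{1-3p}$. This is bounded by a constant depending on $\phi$ in each of the following cases.

- For piecewise linear $\phi$, such as ReLU and leaky ReLU, $L_2=0$.
- For $p=1$, such as squared ReLU, $\rho(\sigma)\lesssim\sigma^2$.
- For bounded $\phi$ with $p=0$, such as sigmoid, tanh and erf, $\rho(\sigma)\le\alpha_0^2\le L_1(\sup\phi-\inf\phi)/\sigma$.

For general $\phi$ the third term cannot be dropped. Take $\phi(z)=z+\sin z$, which has Properties 3.1 and 3.3(a) with $p=0$. Its derivative is even, nonnegative and nonconstant. So $\alpha_1=0$ and $\alpha_0,\alpha_2>0$, and Property 3.2 follows from the strict Cauchy–Schwarz inequality. As $\sigma\to\infty$, we have $\alpha_0,\alpha_2\to1$ and $\beta_0,\beta_2\to3/2$, so $\rho(\sigma)\to1/2$.

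Let $r=1$, $k=t=2$, $W^*=\sigma I_2$ and $W_\theta=W^*+\theta\,[\,e_1\ \ {-e_1}\,]$. On the input $(z_1,z_2)$ the linear parts cancel, leaving
$$R_{W_\theta}=\sin((\sigma+\theta)z_1)-\sin(\sigma z_1)+\sin(\sigma z_2-\theta z_1)-\sin(\sigma z_2).$$
The identity $\mathbb E[\sin(a^\top z)\sin(b^\top z)]=\frac12\big(e^{-\|a-b\|^2/2}-e^{-\|a+b\|^2/2}\big)$ shows that $\frac12\mathbb ER_{W_\theta}^2\to1-e^{-\theta^2/2}$ as $\sigma\to\infty$, together with its derivatives in $\theta$. At $\theta=2$ the second derivative of the limit is $-3e^{-2}<0$.

For large $\sigma$, the population Hessian therefore has a negative eigenvalue at distance $2\sqrt2$ from $W^*$, although the radius in (6) is of order $\sigma$. By the law of large numbers, the empirical Hessian there has one too, with probability tending to $1$ as $n\to\infty$.
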